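# Directional Differentiability and Tameness in Minimax Classes of Nonsmooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a class of locally Lipschitzian functions on Euclidean spaces that contains the polynomials and is closed under linear combinations, pointwise maxima, affine substitutions, and minimization of a variable over $[0,1]$. It is shown that all members of the class are directionally differentiable if and only if their restrictions to compact boxes are definable in a single o-minimal structure on the real field. For classes of lower semicontinuous functions with analogous closure properties, including the negation of locally Lipschitzian members, tameness is equivalent to agreement of the contingent and Ursescu directional derivatives.

## 1. Introduction

A calculus of directional derivatives needs a class of functions on which the derivatives exist and which is preserved by the operations of optimization theory. The epi-differentiable functions of Rockafellar [14] are a natural candidate. Ward [16, Corollaries 3.10, 3.11] proved that sums and other isotone compositions preserve epi-differentiability under suitable hypotheses, which include qualification conditions. He also showed that without such conditions a sum can fail to be epi-differentiable [16, Remark 3.12(b)]. His method rests on the composition of set-valued mappings, whose counterpart for functions is minimization over a variable. That operation can destroy differentiability even for Lipschitzian data (Example 2.5). One is led to ask on which classes these operations can be repeated at will, with no hypotheses to check along the way.

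One answer is well known: the tame functions associated with an o-minimal structure [7, 10]. They underlie much subsequent work on generalized gradients and value functions (e.g., [1–3]). But o-minimality is a strong finiteness condition, and it appears to demand far more than the existence of first derivatives.

In this paper we prove that, for classes of the following kind, there is no other answer. Let $\mathcal F$ be a class of locally Lipschitzian functions on Euclidean spaces such that

(i) $\mathcal F$ contains the polynomials and is closed under linear combinations, pointwise maxima, and affine substitutions;

(ii) $\mathcal F$ is closed under minimization of one variable over $[0,1]$.

*Then every member of $\mathcal F$ is directionally differentiable if and only if $\mathcal F$ is tame.* In such a class, the mere existence of directional derivatives therefore implies semismoothness and the Kurdyka–Łojasiewicz inequality. The theorem also describes tameness of a locally Lipschitzian function in purely analytic terms (Corollary 2.4).

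The closest earlier results come from model theory. Suppose $\mathcal F$ consists of *all* locally Lipschitzian functions definable in some expansion of the real field. In that case the theorem can be assembled from the work of Miller and Speissegger on open cores [12] and Hieronymi's theorem on discrete sets [8] (see also [9]). Those results use complements, closures, and division, none of which is available here. Indeed, a uniform error of size $\varepsilon$ in the data changes the result of each operation in (i) and (ii) by $O(\varepsilon)$, so very small oscillations might be expected to go undetected. Wilkie's theorem of the complement [17], which builds on Charbonnel [4] and was extended in [11], does derive o-minimality without assuming closure under complements. It assumes instead uniform bounds on numbers of components, together with smooth defining functions. We assume neither.

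The paper is arranged as follows. The main theorem is stated in Section 2. In Section 3, which contains the main new argument, we deduce uniform bounds on oscillation from differentiability. The covering of near-critical values there is in the spirit of Yomdin [18], and the use of a dense set of quotients is suggested by [8, 9]. In Section 4 we construct the o-minimal structure; the final part of that construction adapts arguments of [4, 12, 17]. Section 5 treats epi-derivatives of lower semicontinuous functions and Clarke generalized gradients.

We write $|x|:=\max_i|x_i|$ and measure distances in this norm. A *box* is a product of compact intervals. A *coordinate projection* is a mapping $x\mapsto(x_{i_1},\dots,x_{i_d})$ with distinct indices. The closure, interior, and boundary of $A$ are $\operatorname{cl}A$, $\operatorname{int}A$, and $\operatorname{bd}A$. For $A\subset\mathbb R^n\times\mathbb R$, we put $A_x:=\{y\mid(x,y)\in A\}$. A function $f$ is *directionally differentiable* if $\lim_{t\downarrow0}(f(x+tv)-f(x))/t$ exists for all $x$ and $v$.

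An *o-minimal structure* (on the real field) is a sequence of Boolean algebras $\mathcal S_n$ of subsets of $\mathbb R^n$ that contains the algebraic sets, is closed under products and coordinate projections, and has only finite unions of points and intervals in $\mathcal S_1$. Its members are called *definable*. A function is *tame* for $\mathcal S$ if its epigraph meets each box in a definable set. For a continuous function, this says that its restriction to each box is definable. A class of functions is *tame* if its members are all tame for one o-minimal structure.

Besides Baire's theorem, we use two standard facts. A bounded definable function on $(0,1)$ has a limit at $0$ [6, Chap. 3]. If $A\subset\mathbb R^n\times\mathbb R$ is meager, then $A_x$ is meager for all $x$ outside a meager set (the Kuratowski–Ulam theorem [13]).

## 2. Minimax Classes

**Definition 2.1.** A *minimax class* is a family $\mathcal F$ of locally Lipschitzian functions $\mathbb R^n\to\mathbb R$, $n=1,2,\dots$, with these properties:

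(M1) Every polynomial is in $\mathcal F$.

(M2) If $f,g\in\mathcal F$ have the same domain and $\lambda\in\mathbb R$, then $f+g$, $\lambda f$, and $\max(f,g)$ are in $\mathcal F$.

(M3) If $f\in\mathcal F$ and $A$ is affine, then $f\circ A\in\mathcal F$.

(M4) If $f\in\mathcal F$ is defined on $\mathbb R^n\times\mathbb R$, then $x\mapsto\min_{0\le y\le1}f(x,y)$ is in $\mathcal F$.

Such a class contains the norm. It is closed under pointwise minima and under minimization and maximization over any box. The locally Lipschitzian functions that are tame for a given o-minimal structure form a minimax class.

**Definition 2.2.** The *alternation number* of a function $\varphi$ on an interval $J$ is the supremum of the integers $p$ for which there are points $x_1<\dots<x_p$ in $J$ and a number $c$ such that the differences $\varphi(x_i)-c$ are nonzero and alternate in sign.

**Theorem 2.3.** *For a minimax class $\mathcal F$, the following are equivalent:*

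(a) *Every member of $\mathcal F$ is directionally differentiable.*

(b) *For every $f\in\mathcal F$ and every box $B$, the set $\{x\in B\mid f(x)>0\}$ has finitely many connected components.*

(c) *For every $f\in\mathcal F$ on $\mathbb R\times\mathbb R^m$ and every box $J\times B$, the alternation numbers of the functions $f(\cdot,a)$ on $J$ are bounded over $a\in B$.*

(d) *$\mathcal F$ is tame.*

If (d) holds, the difference quotient $t\mapsto(f(x+tv)-f(x))/t$ is bounded and definable on $(0,1)$, and (a) follows. We prove (a) $\Rightarrow$ (b) $\Rightarrow$ (c) in Section 3 and (c) $\Rightarrow$ (d) in Section 4. Applied to the class generated by one function, the theorem reads as follows.

**Corollary 2.4.** *A locally Lipschitzian function $f\colon\mathbb R^n\to\mathbb R$ is tame for some o-minimal structure if and only if every function obtained from $f$ and polynomials by finitely many of the operations* (M2)–(M4) *is directionally differentiable.*

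The next example shows how minimization can expose an oscillation that is flat to infinite order.

**Example 2.5.** Let $\gamma(y):=e^{-1/y}(\cos(1/y),\sin(1/y))$ for $y>0$ and $\gamma(y):=0$ otherwise. This curve is $C^\infty$. Put
$$W(s):=\min_{0\le y\le1}|\gamma(y)-(s,0)|.$$
Then $W$ vanishes at $0$ and at the points $e^{-2j\pi}$, $j\ge1$. Now let $s=e^{-(2j+1)\pi}$. If $\gamma(y)$ were within $s/4$ of $(s,0)$, then $1/y$ would be within $1/2$ of $(2j+1)\pi$, and the first coordinate of $\gamma(y)$ would be negative. This is absurd, so $W(s)\ge s/4$. Hence $W$ has no right derivative at $0$.

**Remark 2.6.** (a) The directionally differentiable, locally Lipschitzian functions satisfy (M1)–(M3). Thus (M4) cannot be omitted from the theorem.

(b) The finite convex functions are directionally differentiable and are closed under sums, maxima, (M3), and (M4). The locally semiconcave functions are directionally differentiable, include the polynomials, and are closed under sums, (M3), and (M4). Neither class is tame, and neither is closed under subtraction.

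(c) The restriction to boxes in the definition of tameness is needed. The sine function is tame for the globally subanalytic sets [7], but it is definable in no o-minimal structure.

Closure under composition was not assumed, because exact penalization supplies it locally.

**Lemma 2.7.** *Let $\mathcal F$ be a minimax class, and let $\mathcal F'$ consist of the functions that agree on each box with some member of $\mathcal F$. Then $\mathcal F'$ is a minimax class that is closed under composition.*

*Proof.* Properties (M1)–(M4) pass directly to $\mathcal F'$. Let $f$ and the components of $g=(g_1,\dots,g_m)$ belong to $\mathcal F'$, and let $B$ be a box. Choose a box $Y\supset g(B)$ and a Lipschitz constant $L$ for $f$ on $Y$. For $x\in B$,
$$f(g(x))=\min_{y\in Y}\,[f(y)+L|y-g(x)|].$$
On the right, replace $f$ and the $g_i$ by members of $\mathcal F$ that agree with them on $Y$ and $B$, respectively. The result is a member of $\mathcal F$. ∎

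Each of (a)–(d) holds for $\mathcal F$ exactly when it holds for $\mathcal F'$. In Sections 3 and 4 we therefore assume that $\mathcal F$ is closed under composition, and in particular under products.

## 3. From Differentiability to Finiteness

We first construct a member of $\mathcal F$ that detects local maximum values. Let $f\in\mathcal F$ be defined on $\mathbb R^n\times\mathbb R^m$, where $m=0$ is allowed. Let $X\subset\mathbb R^n$ be a box, and let $\pi$ be the retraction onto $X$ that truncates each coordinate. Define
$$M(x,a,r):=\max_{|u|\le1}f(\pi(x+ru),a),$$
$$P_f(a,v,r):=\min_{x\in X}\,[\,|f(x,a)-v|+M(x,a,r)-f(x,a)\,].$$
Both functions belong to $\mathcal F$. For $x\in X$ and $r\ge0$,
$$M(x,a,r)=\max\{f(y,a)\mid y\in X,\ |y-x|\le r\}.$$
Thus for $r\ge0$ we have $P_f(a,v,r)\ge0$, with equality exactly when $v=f(x,a)=M(x,a,r)$ for some $x\in X$.

**Lemma 3.1.** *There is a constant $C$ such that, for each $a$ and each $\delta\in(0,1]$, some set $S$ of at most $C\delta^{-n}$ real numbers satisfies*
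$$\operatorname{dist}(v,S)\le P_f(a,v,r)\qquad\text{for all } v\in\mathbb R,\ r\ge\delta. \tag{1}$$

*Proof.* Cover $X$ by at most $C\delta^{-n}$ boxes $Q\subset X$ of diameter at most $\delta$. Let $S$ consist of the numbers $\max_Qf(\cdot,a)$. If $x\in Q$ and $r\ge\delta$, then
$$f(x,a)\le\max_Qf(\cdot,a)\le M(x,a,r).$$
Hence $\operatorname{dist}(v,S)\le|v-f(x,a)|+M(x,a,r)-f(x,a)$. Minimize over $x$. ∎

Differentiability is used only in the following lemma. It is applied twice: once to produce approximate zeros at all small scales, and once to show that their quotients are too numerous.

**Lemma 3.2.** *Assume* (a). *Let $V\in\mathcal F$ be nonnegative on $[0,1]$. Suppose there are a constant $C$ and a positive integer $n$ such that, for each $\delta\in(0,1]$, some set $S_\delta$ of at most $C\delta^{-n}$ real numbers satisfies*
$$\operatorname{dist}(v,S_\delta)\le V(v)\qquad\text{for all }v\in[\delta,1]. \tag{2}$$
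*Then the positive zeros of $V$ do not accumulate at $0$.*

*Proof.* Suppose they do, so that $V(0)=0$. Put $\ell:=2n+2$ and
$$W(s):=\min_{0\le v\le1}\,[V(v)+|v^\ell-s|].$$
Then $W\in\mathcal F$, and $W(v^\ell)=0$ at each zero $v\in[0,1]$ of $V$. The right derivative of $W$ at $0$ exists by (a), so it equals $0$. Let $v(\delta)$ attain the minimum for $s=\delta^\ell$. As $\delta\downarrow0$,
$$v(\delta)/\delta\to1,\qquad V(v(\delta))=o(\delta^\ell). \tag{3}$$

Next define
$$U(c,s):=\min_{0\le v,w\le1}\,[V(v)+V(w)+|w-cv|+|v^\ell-s|].$$
This is a nonnegative member of $\mathcal F$ with $U(c,0)=0$. For $j=1,2,\dots$, consider
$$G_j:=\{c\in(1,2)\mid U(c,s)<s/j\text{ for some }s\in(0,1/j)\},$$
$$H_j:=\{c\in[1,2]\mid U(c,s)\le s/2\text{ for all }s\in(0,1/j)\}.$$
Each $G_j$ is open and each $H_j$ is closed. If $c$ lies in every $G_j$, then by (a) the right derivative of $U(c,\cdot)$ at $0$ is $0$. Therefore
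$$\bigcap_jG_j\subset\bigcup_jH_j. \tag{4}$$

Each $G_j$ is dense in $(1,2)$. Indeed, given $c_0\in(1,2)$, take
$$v:=v(\delta),\qquad w:=v(c_0\delta),\qquad c:=w/v,\qquad s:=v^\ell.$$
By (3), as $\delta\downarrow0$ we have $c\to c_0$ and $U(c,s)\le V(v)+V(w)=o(s)$.

Each $H_j$ has measure zero. To see this, put $s:=(2\delta)^\ell$, with $\delta$ so small that $s<1/j$ and $s/2\le(\sqrt2-1)\delta$. If $c\in H_j$, there are $v,w\in[0,1]$ such that each of
$$V(v),\qquad V(w),\qquad|w-cv|,\qquad|v^\ell-s|$$
is at most $s/2$. Then $v^\ell\ge s/2$, so $v\ge\sqrt2\,\delta$ and $w\ge\delta$. By (2), there are $p,q\in S_\delta$ with $|v-p|\le s/2$ and $|w-q|\le s/2$. It follows that $p\ge\delta$ and $|q-cp|\le2s$, whence
$$|c-q/p|\le2s/\delta.$$
Thus $H_j$ is covered by at most $C^2\delta^{-2n}$ intervals of length $4s/\delta$. Their total length is $O(\delta^{\ell-1-2n})=O(\delta)$, and $\delta$ is arbitrarily small.

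The sets $H_j$ are therefore nowhere dense, and (4) contradicts Baire's theorem. ∎

**Proposition 3.3.** (a) *implies* (b).

*Proof.* Let $f\in\mathcal F$, and let $X\subset\mathbb R^n$ be a box. After multiplying $f$ by a positive constant, we may assume it has Lipschitz constant $1$ on $X$. Suppose $\{x\in X\mid f(x)>0\}$ has infinitely many components.

For each component $D$, let $x_D$ maximize $f$ on $\operatorname{cl}D$, and put $v_D:=f(x_D)>0$. Then $x_D\in D$. The function $f$ is positive on the convex set $\{y\in X\mid|y-x_D|<v_D\}$, so this set lies in $D$. There are two consequences. First, $M(x_D,v_D)=v_D$. Second, $|x_D-x_{D'}|\ge v_D$ whenever $D'\ne D$. Since $X$ is compact, the numbers $v_D$ must accumulate at $0$.

Now put $V(v):=P_f(v,v)$. This member of $\mathcal F$ is nonnegative on $[0,1]$ and vanishes at each $v_D$. It satisfies (2) by Lemma 3.1. This contradicts Lemma 3.2. ∎

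Condition (b) concerns one set at a time. To obtain a bound that is uniform in parameters, we find a set to which (b) applies and on which a count of oscillations is locally constant.

**Proposition 3.4.** (b) *implies* (c).

*Proof.* Let $f$ and $J\times B$ be as in (c). Choose a Lipschitz constant $L>0$ for $f$ on $J\times B$, and choose $R>\max_{J\times B}|f|$.

For $a\in B$ and $-R\le c<d\le R$, let $N(a,c,d)$ be the greatest length of a sequence $x_1<\dots<x_p$ in $J$ along which $f(\cdot,a)$ is alternately $<c$ and $>d$, starting with either. Define $\bar N(a,c,d)$ in the same way with weak inequalities. Put
$$r:=(d-c)/(3L).$$
Consecutive points of any such sequence are at least $3r$ apart. Hence $\bar N$ is finite and, by compactness of $J$, upper semicontinuous. The function $N$ is lower semicontinuous, since strict inequalities persist under small changes.

Form $P_f$ and $P_{-f}$ with $X:=J$, and define
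$$\Psi(a,c,d):=\min\{d-c,\ P_f(a,d,r),\ P_{-f}(a,-c,r)\}.$$
Then $\Psi\in\mathcal F$. By (b), the set
$$\Omega:=\{(a,c,d)\in B\times[-R,R]^2\mid\Psi(a,c,d)>0\}$$
has finitely many components.

We claim that $N=\bar N$ on $\Omega$. Take a sequence counted by $\bar N$. If $f(x_i,a)=d$, then $P_f(a,d,r)>0$ provides a point of $J$ within distance $r$ of $x_i$ at which $f(\cdot,a)>d$. The case $f(x_i,a)=c$ is symmetric. These replacements preserve the order of the points, which proves the claim. It follows that $N$ is locally constant on $\Omega$, and so has a finite upper bound $N_0$ there.

Finally, suppose $f(\cdot,a)$ has an alternating sequence of length $p\ge2$ on $J$. Then $N(a,c,d)\ge p$ for some $c<d$ in $[-R,R]$. Put $h:=(d-c)/2$. Apply Lemma 3.1 to $f$ and $-f$ with the fixed radius $h/(3L)$. It shows that $(a,c',c'+h)\in\Omega$ for all but finitely many $c'\in(c,c+h)$. For such a $c'$,
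$$p\le N(a,c',c'+h)\le N_0.$$
This proves (c). ∎

## 4. From Finiteness to Tameness

In this section we assume (c). Unlike differentiability, a bound on alternation numbers passes to limits. We use this to enlarge $\mathcal F$.

**Definition 4.1.** Let $\mathcal G$ consist of the continuous functions $g\colon\mathbb R^n\to\mathbb R$ with the following property. For each box $B$, there are a single function $f\in\mathcal F$ on some $\mathbb R^n\times\mathbb R^m$, points $a_j\in[0,1]^m$, and numbers $\lambda_j>0$ such that
$$\lambda_jf(\cdot,a_j)\to g\qquad\text{uniformly on }B. \tag{5}$$

**Lemma 4.2.** *The class $\mathcal G$ contains $\mathcal F$, is closed under the operations* (M2)–(M4), *and satisfies* (c). *Moreover, Definition* 4.1 *yields no new functions if $f$ is allowed to belong to $\mathcal G$.*

*Proof.* The inclusion $\mathcal F\subset\mathcal G$ is clear, as is closure under scalar multiples, (M3), and (M4). Suppose $\lambda_jf(\cdot,a_j)\to g$ and $\lambda_j'f'(\cdot,a_j')\to g'$ uniformly on $B$. Evaluate the function
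$$\theta f(x,a)+(1-\theta)f'(x,a'),$$
which belongs to $\mathcal F$, at $a=a_j$, $a'=a_j'$, $\theta=\lambda_j/(\lambda_j+\lambda_j')$. After multiplication by $\lambda_j+\lambda_j'$, the resulting sequence converges uniformly on $B$ to $g+g'$. The same argument applies to $\max(g,g')$.

If (5) holds on $J\times B$ and $b\in B$, an alternating sequence for $g(\cdot,b)$ is also one for $f(\cdot,b,a_j)$ when $j$ is large. Thus (c) for $f$ on $J\times B\times[0,1]^m$ gives (c) for $g$.

For the last assertion, suppose $\mu_jG(\cdot,b_j)\to g$ uniformly on $B$, where $G\in\mathcal G$ and $b_j\in[0,1]^l$. Represent $G$ as in (5) on $B\times[0,1]^l$. For each $j$, choose a term of that sequence whose error is at most $1/(j\mu_j)$. This gives (5) for $g$. ∎

**Definition 4.3.** Let $\mathcal Z_n$ be the family of compact subsets of $\mathbb R^n$ that are zero sets of nonnegative members of $\mathcal G$. A set $A\subset\mathbb R^n$ belongs to $\Sigma_n$ if there is a set $A^*\in\mathcal Z_{n+1}$, contained in $\mathbb R^n\times[0,1]$, whose sections
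$$A^\varepsilon:=\{x\mid(x,\varepsilon)\in A^*\},\qquad0\le\varepsilon\le1,$$
increase as $\varepsilon$ decreases and satisfy $A=\bigcup_{\varepsilon>0}A^\varepsilon$.

We drop the subscripts when convenient. Every set in $\Sigma$ is bounded and is a countable union of compact sets.

**Lemma 4.4.** *The family $\mathcal Z$ contains $\{x\in B\mid g(x)\le0\}$ for every box $B$ and $g\in\mathcal G$. It is closed under finite unions, intersections, products, and coordinate projections. If $Z,Z'\in\mathcal Z_n$, then $\operatorname{cl}(Z\setminus Z')\in\mathcal Z_n$.*

*Proof.* The first set is the zero set of $\max(g,0)+\operatorname{dist}(\cdot,B)$. Unions are obtained from minima, intersections and products from sums, and projections from minimization over a sufficiently large box.

Let $Z$ and $Z'$ be the zero sets of nonnegative $g,h\in\mathcal G$. We may assume $Z\setminus Z'\ne\varnothing$. Choose a box $B\supset Z$, and define
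$$G(x,\theta,\varepsilon):=\min_{y\in B}\,[\theta|x-y|+g(y)+\max(\varepsilon-h(y),0)].$$
Then $G\in\mathcal G$. For small $\varepsilon>0$, the compact set $T_\varepsilon:=\{y\in Z\mid h(y)\ge\varepsilon\}$ is nonempty, and
$$\lim_{\theta\downarrow0}G(x,\theta,\varepsilon)/\theta=\operatorname{dist}(x,T_\varepsilon),\qquad\lim_{\varepsilon\downarrow0}\operatorname{dist}(x,T_\varepsilon)=\operatorname{dist}(x,Z\setminus Z').$$
All these functions of $x$ have Lipschitz constant $1$, so both limits are uniform on boxes. On each box, therefore, $\operatorname{dist}(\cdot,Z\setminus Z')$ is a uniform limit of functions $G(\cdot,\theta_j,\varepsilon_j)/\theta_j$. It belongs to $\mathcal G$ by Lemma 4.2, and its zero set is $\operatorname{cl}(Z\setminus Z')$. ∎

**Lemma 4.5.** (i) *The family $\Sigma$ contains $\mathcal Z$, all differences of two sets in $\mathcal Z_n$, and all bounded semialgebraic sets. It is closed under finite unions, intersections, products, and coordinate projections.*

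(ii) *If $A\in\Sigma$, then $\operatorname{cl}A\in\mathcal Z$.*

(iii) *If $A\in\Sigma_{n+1}$, $n\ge0$, the number of components of $A_x$ has a finite bound independent of $x$.*

*Proof.* (i) If $Z\in\mathcal Z$ and $Z'$ is the zero set of a nonnegative $h\in\mathcal G$, take
$$(Z\setminus Z')^*:=\{(x,\varepsilon)\in Z\times[0,1]\mid\varepsilon\le h(x)\}.$$
The case $Z'=\varnothing$ gives $\mathcal Z\subset\Sigma$. The four operations can be performed on the sections $A^\varepsilon$. A bounded semialgebraic set is a finite union of sets $\{x\in B\mid p(x)=0,\ \min_iq_i(x)>0\}$ with $p,q_i$ polynomials, and each of these is a difference of sets in $\mathcal Z$.

(ii) Let $B\times[0,1]$ be a box containing $A^*$. By compactness, $\operatorname{cl}A$ is the projection of $\operatorname{cl}(A^*\setminus(B\times\{0\}))$.

(iii) Let $A^*$ be the zero set of a nonnegative $g\in\mathcal G$. Suppose $(A^\varepsilon)_x$ has at least $p$ components. Choose points in $p$ of them, and intermediate points at which $g(x,\cdot,\varepsilon)$ is positive. This gives an alternating sequence of length $2p-1$. By (c) for $\mathcal G$, the number $p$ is bounded independently of $x$ and $\varepsilon$. The same bound holds for the increasing union $A_x$. ∎

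By (i), a set belongs to $\Sigma$ if it is described in terms of sets in $\Sigma$ and semialgebraic conditions by means of "and," "or," and "there exists," with all variables bounded. What remains is to handle complements.

**Lemma 4.6.** *A set $A\in\Sigma_n$ with empty interior is nowhere dense.*

*Proof.* For $n=1$, the set is finite by Lemma 4.5(iii). Assume the assertion in dimension $n$. Suppose $A\in\Sigma_{n+1}$ has empty interior but is dense in an open box $Q\times J$.

The set $A$ is meager, being a countable union of compact sets with empty interior. By the Kuratowski–Ulam theorem and Lemma 4.5(iii), $A_x$ is finite for all $x$ outside a meager set.

On the other hand, let $J'\subset J$ be an open interval with rational endpoints. The projection $E$ of $A\cap(Q\times J')$ to $\mathbb R^n$ belongs to $\Sigma_n$ and is dense in $Q$. By the induction hypothesis, its intersection with every open box in $Q$ has an interior point. So $E$ contains a dense open subset of $Q$. Intersecting over all $J'$, we find that $A_x$ is dense in $J$ for all $x\in Q$ outside a meager set. This is a contradiction. ∎

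**Lemma 4.7.** *If $A\in\Sigma_n$, then $\operatorname{bd}A$ is contained in a nowhere dense set in $\mathcal Z_n$.*

*Proof.* Choose a box $B$ with $\operatorname{cl}A\subset\operatorname{int}B$. By Lemma 4.4,
$$T:=\operatorname{cl}\{(x,\varepsilon)\in B\times(0,1]\mid x\notin A^\varepsilon\}$$
belongs to $\mathcal Z$. Hence so does $Z:=\{x\in\operatorname{cl}A\mid(x,0)\in T\}$. Since the sections $A^\varepsilon$ are nested,
$$Z=\operatorname{cl}A\setminus\bigcup_{\varepsilon>0}\operatorname{int}A^\varepsilon. \tag{6}$$
Thus $\operatorname{bd}A\subset Z$.

Suppose $Z$ contains an open box $Q$. Then $A\cap Q$ is dense in $Q$, so it has an interior point by Lemma 4.6. By Baire's theorem, $A^\varepsilon\cap Q$ has an interior point for some $\varepsilon>0$. This contradicts (6). ∎

**Definition 4.8.** A *patch* in $\mathbb R^n$ is a nonempty connected set in $\Sigma_n$ that is either a point or is mapped homeomorphically onto an open subset of some $\mathbb R^d$ by a coordinate projection. A partition is *compatible* with a set $A$ if each of its members is contained in $A$ or disjoint from $A$.

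**Proposition 4.9.** *Given $A_1,\dots,A_l\in\Sigma_n$, there is a finite partition of their union into patches that is compatible with every $A_i$.*

*Proof.* For $n=1$, use Lemma 4.5(iii). Assume the assertion in dimensions up to $n$, and let $A_1,\dots,A_l\in\Sigma_{n+1}$. It suffices to partition, compatibly with these sets, a box $B\times J$ that contains them and has nonempty interior.

We begin with an observation. Suppose $E\in\Sigma_{n+1}$ is mapped homeomorphically onto a subset of $\mathbb R^d$, $d\le n$, by a coordinate projection. Apply the induction hypothesis to the images of $E$ and of the sets $E\cap A_i$, and pull the resulting patches back to $E$. This gives a partition of $E$ of the required kind. In particular, the observation applies to $E=C\times J$ whenever $C\subset\mathbb R^n$ is a patch that is not open.

By Lemma 4.7, there is a nowhere dense set $Z\in\mathcal Z_{n+1}$, contained in $B\times J$, that contains $B\times\operatorname{bd}J$ and all the sets $\operatorname{bd}A_i$. Let $N$ bound the number of components of its sections. The sets
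$$X_p:=\{x\in B\mid Z_x\text{ has at least }p\text{ points}\},\qquad1\le p\le N+1,$$
belong to $\Sigma_n$. If $x\in X_{N+1}$, then $Z_x$ contains an interval. So $X_{N+1}$ is meager by the Kuratowski–Ulam theorem.

Partition $B$ into patches compatibly with the $X_p$. By the observation, we need only treat $C\times J$ for an open patch $C$. Over $C$, the sections $Z_x$ have a fixed finite number of points,
$$\alpha_1(x)<\dots<\alpha_p(x),$$
of which the first and last are the endpoints of $J$. The graph $\Gamma_i$ of $\alpha_i$ belongs to $\Sigma$: its points $(x,y)$ are those with $x\in C$ for which there exist $y_1<\dots<y_p$ in $Z_x$ with $y=y_i$.

Since $\alpha_i$ is bounded, its set of discontinuities is
$$\Delta_i=\{x\in C\mid(\operatorname{cl}\Gamma_i)_x\text{ has at least two points}\},$$
which belongs to $\Sigma_n$. Also, $\Gamma_i$ is a countable union of compact sets, whose projections cover $C$. By Baire's theorem, the interiors of these projections have dense union in $C$. On each such interior $\alpha_i$ is continuous, because its graph over the whole projection is compact. Hence $\Delta_i$ has empty interior.

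Partition $C$ again, compatibly with the $\Delta_i$. As before, only the open patches $C'$ need attention, and on each of them every $\alpha_i$ is continuous. The graphs of the $\alpha_i$ over $C'$ are handled by the observation. The rest of $C'\times J$ consists of the bands
$$\{(x,y)\mid x\in C',\ \alpha_i(x)<y<\alpha_{i+1}(x)\}.$$
These are open connected sets in $\Sigma$, and hence patches. They meet none of the boundaries $\operatorname{bd}A_j$, so each is contained in or disjoint from each $A_j$. ∎

*Completion of the proof of Theorem* 2.3. If $A\in\Sigma_n$ and $B$ is a box, Proposition 4.9 shows that $B\setminus A$ is a finite union of patches. So $B\setminus A\in\Sigma_n$.

Let $\tau\colon\mathbb R^n\to(-1,1)^n$ apply $t\mapsto t/(1+|t|)$ to each coordinate, and put
$$\mathcal S_n:=\{X\subset\mathbb R^n\mid\tau(X)\in\Sigma_n\}.$$
By the preceding paragraph and Lemma 4.5(i), these families are Boolean algebras, contain the algebraic sets, and are closed under products and coordinate projections. By Lemma 4.5(iii), every set in $\mathcal S_1$ is a finite union of points and intervals. Thus $\mathcal S$ is an o-minimal structure.

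Since $\tau$ is semialgebraic, Lemma 4.5(i) also gives $\Sigma_n\subset\mathcal S_n$. The epigraph of any $f\in\mathcal F$ meets each box in a set of $\mathcal Z$, by Lemma 4.4. Hence $\mathcal F$ is tame for $\mathcal S$, and (c) implies (d). ∎

## 5. Epi-derivatives and Clarke Generalized Gradients

We now return to the extended-real-valued functions of [16]. For $z\in C\subset\mathbb R^n$, the *contingent* and *Ursescu* tangent cones are
$$K(C,z):=\{w\mid\liminf_{t\downarrow0}\operatorname{dist}(z+tw,C)/t=0\},$$
$$k(C,z):=\{w\mid\lim_{t\downarrow0}\operatorname{dist}(z+tw,C)/t=0\}.$$
If $f(x)$ is finite and $A$ is either cone, put
$$f^A(x;v):=\inf\{r\mid(v,r)\in A(\operatorname{epi}f,(x,f(x)))\}.$$
In the terminology of [16], $f$ is *epi-differentiable* at $x$ when $f^K(x;\cdot)$ is proper and equals $f^k(x;\cdot)$. For locally Lipschitzian $f$, these two functions are the lower and upper Dini derivatives.

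**Theorem 5.1.** *Let $\mathcal E$ be a class of lower semicontinuous functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $n=1,2,\dots$, that contains the polynomials. Suppose $\mathcal E$ is closed under sums, positive multiples, pointwise maxima,* (M3), *and* (M4), *and that $-f\in\mathcal E$ whenever $f\in\mathcal E$ is finite and locally Lipschitzian. Then $\mathcal E$ is tame if and only if*
$$f^K(x;\cdot)=f^k(x;\cdot)\qquad\text{whenever }f\in\mathcal E\text{ and }f(x)<+\infty. \tag{7}$$
*In particular, $\mathcal E$ is tame if each of its members is epi-differentiable throughout its effective domain.*

*Proof.* Assume (7). The finite, locally Lipschitzian members of $\mathcal E$ form a minimax class of directionally differentiable functions. By Theorem 2.3, they are tame for an o-minimal structure $\mathcal S$.

Let $f\in\mathcal E$, and let $B$ be a box on which $f$ is somewhere finite. The function
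$$\rho(x,r):=\min_{y\in B}\,[\,|x-y|+\max(f(y)-r,0)\,]$$
belongs to $\mathcal E$ and is finite and Lipschitzian. The minimum is attained by lower semicontinuity, so the zero set of $\rho$ is $\operatorname{epi}f\cap(B\times\mathbb R)$. It follows that $f$ is tame for $\mathcal S$.

Conversely, suppose $f$ is tame, and let $z\in\operatorname{epi}f$. For small $t>0$, the bounded function $t\mapsto\operatorname{dist}(z+tw,\operatorname{epi}f)/t$ is definable. It therefore has a limit at $0$. Thus $K(\operatorname{epi}f,z)=k(\operatorname{epi}f,z)$, and (7) follows. ∎

**Remark 5.2.** Theorem 5.1 concerns the existence of epi-derivatives. A formula such as the sum rule of [16, Corollary 3.11] can still fail for tame data when there is no qualification condition. The indicator functions of two externally tangent disks provide an example.

Let $\partial^{\mathrm T}f$ denote the Clarke generalized gradient [5], and call $x$ *critical* if $0\in\partial^{\mathrm T}f(x)$. The *Kurdyka–Łojasiewicz inequality* holds at $\bar x$ if there are $\varepsilon>0$ and a continuous increasing function $\psi$ on $[0,\varepsilon)$, of class $C^1$ on $(0,\varepsilon)$, such that
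$$\psi'(f(x)-f(\bar x))\operatorname{dist}(0,\partial^{\mathrm T}f(x))\ge1$$
whenever $|x-\bar x|<\varepsilon$ and $0<f(x)-f(\bar x)<\varepsilon$.

A definable, locally Lipschitzian function is semismooth [1]. It has finitely many critical values and satisfies the Kurdyka–Łojasiewicz inequality at every point [2]. For minimax classes, each of these results has a converse.

**Corollary 5.3.** *For a minimax class $\mathcal F$, each of the following is equivalent to the conditions of Theorem* 2.3:

(i) *Every member of $\mathcal F$ is semismooth.*

(ii) *Every member takes only finitely many values at its critical points in any given box.*

(iii) *Every member satisfies the Kurdyka–Łojasiewicz inequality at every point.*

*Proof.* Let $\pi$ be the truncation onto a box. If $f$ is tame and locally Lipschitzian, then $f\circ\pi$ is definable and Lipschitzian, and it agrees with $f$ on that box. Since the box is arbitrary, the quoted results give (i)–(iii).

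Semismoothness includes directional differentiability, so (i) implies (a).

Suppose (b) fails for $f$ on a box $X$, and let $\pi$ be the truncation onto $X$. The proof of Proposition 3.3 gives local maximizers $x_D\in X$ of $f\circ\pi$ whose values are positive and tend to $0$. Local maximizers are critical. By Lemma 2.7, $f\circ\pi$ agrees near $X$ with a member of $\mathcal F$. That member violates (ii), and it violates (iii) at any cluster point of the $x_D$. ∎

**Remark 5.4.** There is no largest minimax class of directionally differentiable functions. By [15, Theorem 2], the restriction to $[-1,1]$ of any $C^\infty$ function is a sum of two $C^\infty$ functions, each definable in some o-minimal structure. Start from a function with infinitely many sign changes, and extend the summands by constants on either side of the interval. Each summand then lies in a minimax class of directionally differentiable functions. By Theorem 2.3, no such class contains both.

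## 6. Conclusion

Theorems 2.3 and 5.1 show that, for classes with the stated closure properties, tameness is necessary as well as sufficient for the existence of first-order derivatives. The proof uses finite dimensionality and the subtraction of Lipschitzian members. It does not describe the epi-differentiable classes that are closed only under isotone operations and minimization.
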